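\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KS}{KS}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\R}{\mathcal{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Optimal Subset Sizes for Posterior Interval Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many scalable Bayesian algorithms run Markov chain Monte Carlo on small subsets of the data. Guarantees for their credible intervals usually rest on asymptotic normality, and so apply where sampling is least needed. We determine how small a subset can be when the posterior need not be close to normal and the dimension $d$ is large. For log-concave posteriors with bounded condition number, the answer takes three values, up to logarithmic factors. One subset of size $d$, with a suitably modified likelihood, reproduces all posterior quantiles of any prescribed one-dimensional functional. If the subset likelihood is instead raised to a power, as in divide-and-conquer algorithms and Bayesian coresets, the required size is $d^{3/2}$, even for a single coordinate. The joint posterior requires size $d^2$, however the likelihood factors are modified. Each exponent is established by matching upper and lower bounds. The upper bounds are nonasymptotic, hold for fixed data and arbitrary measurable functionals, and do not depend on the total sample size. In nonparametric models, $d$ is replaced by an effective dimension.
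\end{abstract}

Key words: Bayesian coreset; Big data; Credible interval; Divide-and-conquer; Log-concave posterior; Lower bound; Quantile estimation; Subsampling.

\section{Introduction}

We determine the number of observations that a subset posterior must contain in order to give the same credible intervals as the full data. Our starting point is the posterior interval estimation algorithm of Li, Srivastava and Dunson \citep{LSD17}. It divides $n$ observations into $K$ subsets of size $m$, raises each subset likelihood to the power $K$, and averages the subset posterior quantiles of a one-dimensional functional. The premise is that such functionals are what practitioners report, and that they should be easier to approximate than the joint posterior.

The theory in \citep{LSD17} treats linear functionals in regular models of fixed dimension as $m\to\infty$. Its error is smaller than the posterior standard deviation when the maximum likelihood estimator is unbiased. In that setting the joint posterior is asymptotically normal, so the advantage of one-dimensional summaries cannot be seen. Those authors ask for a theory that covers general functionals, nonparametric models, and a fixed subset size with a growing number of subsets. They also ask how subsampling should be designed.

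Three lines of work bear on these questions. (i) Divide-and-conquer methods combine several subset posteriors \citep{Sco16,Nei14,Sri15}. Jordan, Lee and Yang \citep{JLY19} add a linear term, computed from one full-data gradient, to a powered subset log-likelihood, and justify the resulting posterior in regular parametric models. (ii) Bayesian coresets replace the data by one weighted subset \citep{Hug16}. The most general guarantees \citep{Nai22,Cam24} bound the Kullback--Leibler divergence of the joint posterior as $n$ grows, and the construction for smooth models in \citep{Nai22} works in a space of quadratic functions, of dimension of order $d^2$. Subsets of size nearly linear in $d$ can preserve a convex loss to a small relative error \citep{SS11,JLLS24}. This does not control the posterior, under which the loss typically exceeds its minimum by an amount of order $d$. (iii) Exact and high-accuracy subsampling algorithms keep drawing new observations as the chain runs \citep{MA14,ZD19,CCDR26}. The closest to our construction is the Poisson minibatching of Zhang and De Sa \citep{ZD19}. Their guarantee uses a batch size quadratic in the range of the energy, which would be at least of order $d^2$ here.

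In this article, we show that the premise of \citep{LSD17} is correct and measure the gain. Up to logarithmic factors, the worst-case subset sizes for well-conditioned log-concave posteriors are as follows.
\begin{center}
\begin{tabular}{llc}
\hline
Quantity of interest & Subset likelihood & Necessary and sufficient size\\
\hline
Any prescribed functional & Arbitrary factors & $d$\\
Any prescribed functional & Powers that preserve curvature & $d^{3/2}$\\
Joint posterior & Arbitrary factors & $d^2$\\
\hline
\end{tabular}
\end{center}
Thus a single subset, drawn once and then held fixed, can be much too small to approximate the joint posterior and still give accurate intervals for any polynomially long list of functionals. The list need not be known when the subset is drawn. The second row gives a guarantee for the random partition of \citep{LSD17}, after the correction of \citep{JLY19}, at a fixed subset size and for every $K$. It also shows that powering the likelihood is suboptimal by a factor of $d^{1/2}$.

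Our construction uses known parts: Poisson auxiliary variables \citep{ZD19}, Taylor expansions as control variates \citep{BDH17,JLY19}, and sampling by leverage \citep{SS11}. The contribution is the accuracy of one fixed subset for arbitrary functionals, together with the three sharp exponents.

\section{Preliminaries}
\subsection{Leverage and Effective Dimension}

The data are fixed throughout, and the model need not be correct. The posterior density of $\theta\in\R^d$ is
\[
\pi(\theta)\propto\exp\{-V_0(\theta)-F(\theta)\},\qquad F=\sum_{i=1}^n f_i,
\]
where $e^{-V_0}$ is the prior and $f_i$ is the negative log-likelihood of the $i$th observation. We use the same symbol for a distribution and its density. Let $A_1,\ldots,A_n$ be nonzero positive semidefinite matrices, and $H$ a positive definite matrix, such that
\begin{equation}\label{curv}
0\preceq\nabla^2f_i(\theta)\preceq A_i\quad(\theta\in\R^d),\qquad \sum_{i=1}^nA_i\preceq H.
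\end{equation}
The leverage of observation $i$ and the effective dimension are
\[
\tau_i=\tr(H^{-1}A_i),\qquad D=\max\Big(1,\sum_{i=1}^n\tau_i\Big)\le d.
\]
Write $\|x\|_A^2=x^\T Ax$. For a measurable functional $h:\R^d\to\R$, the error of an approximation $q$ is
\[
\KS_h(q,\pi)=\sup_{x\in\R}\,|q(h\le x)-\pi(h\le x)|.
\]
Its supremum over $h$ is the total variation distance $\TV(q,\pi)$.

\subsection{Two Subset Posteriors}

Given a center $c\in\R^d$, define the residuals
\[
r_i(\theta)=f_i(\theta)-f_i(c)-\nabla f_i(c)^\T(\theta-c)\ge0,
\]
so that $\pi\propto\exp\{-V_0-\nabla F(c)^\T\theta-\sum_ir_i\}$. A subset is a vector of counts $N=(N_1,\ldots,N_n)$, drawn with rates $\lambda_i>0$. Put $m=\sum_i\lambda_i$.

For the \emph{powered subset posterior}, the $N_i$ are independent Bernoulli$(\lambda_i)$ variables and
\begin{equation}\label{pow}
\pi^{\rm pow}_N(\theta)\propto\exp\{-V_0(\theta)-\nabla F(c)^\T\theta\}\prod_{i=1}^n\exp\{-r_i(\theta)/\lambda_i\}^{N_i}.
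\end{equation}
When $\lambda_i=1/K$, this is the subset posterior of \citep{LSD17} with the linear correction of \citep{JLY19}.

For the \emph{thinned subset posterior}, we replace $e^{-t}$ by
\[
\phi(t)=\begin{cases}1-t,&0\le t\le1/2,\\ e^{1-2t}/2,&t>1/2.\end{cases}
\]
This function is continuously differentiable, decreasing, log-concave and 1-Lipschitz. Given a second point $\theta^\circ$, draw independent counts and set
\begin{align}
N_i&\sim\text{Poisson}\big[\lambda_i\phi\{r_i(\theta^\circ)/\lambda_i\}\big],\nonumber\\
\pi_N(\theta)&\propto\exp\{-V_0(\theta)-\nabla F(c)^\T\theta\}\prod_{i=1}^n\phi\{r_i(\theta)/\lambda_i\}^{N_i}.\label{thin}
\end{align}
In both cases the expected subset size is at most $m$. Once $\nabla F(c)$ is available, the subset posterior involves no observation outside the subset. Algorithm~\ref{algo} gives the resulting interval estimate; $K=1$ is allowed.

\begin{algorithm}[ht]
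\caption{Interval estimation from thinned subsets}\label{algo}
\begin{tabbing}
\enspace {\bf Input}: Rates $\lambda_i=L\tau_i$, a functional $h$, and a level $\alpha$.\\
\enspace Obtain two independent pilot draws $c,\theta^\circ$ from $\pi$, and compute $\nabla F(c)$.\\
\enspace For $j=1$ to $K$, in parallel\\
\qquad Draw a Poisson$(m)$ number of indices, with probabilities proportional to $\tau_i$.\\
\qquad Keep each drawn index $i$ with probability $\phi\{r_i(\theta^\circ)/\lambda_i\}$.\\
\qquad Run any sampler on \eqref{thin}, and record the $\alpha/2$ and $1-\alpha/2$ quantiles of $h(\theta)$.\\
\enspace End for\\
\enspace {\bf Return}: The average of the lower quantiles and the average of the upper quantiles.
\end{tabbing}
\end{algorithm}

\section{Main Results}

We make two assumptions, both on the posterior for the observed data.

\begin{assumption}\label{a1}
The function $V_0:\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. Each $f_i$ is twice continuously differentiable, and \eqref{curv} holds.
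\end{assumption}

\begin{assumption}\label{a2}
The posterior is proper and satisfies a logarithmic Sobolev inequality with constant $\kappa\ge1$ in the metric $H$. That is, for every distribution $\nu$ such that $\log(\ud\nu/\ud\pi)$ is locally Lipschitz,
\[
\KL(\nu\,\|\,\pi)\le\frac\kappa2\int\Big\|\nabla\log\frac{\ud\nu}{\ud\pi}\Big\|^2_{H^{-1}}\ud\nu.
\]
\end{assumption}

Assumption~\ref{a1} allows improper priors, nonsmooth priors and convex constraints. Assumption~\ref{a2} holds if $V_0+F-\|\theta\|_H^2/(2\kappa)$ is convex \citep{BGL14}, so $\kappa$ is a condition number after preconditioning by $H$. The two-sided Hessian bound in Assumption 4 of \citep{LSD17} plays a similar role. Neither of our assumptions makes $\pi$ approximately normal.

Below, $C$ is a sufficiently large absolute constant, $\epsilon,\delta\in(0,1/2]$, and
\[
\ell=\log\{\kappa(m+D)/(\epsilon\delta)\}.
\]
Probabilities refer only to the pilot draws and the choice of subset.

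\begin{theorem}\label{main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Let $c$ and $\theta^\circ$ be independent draws from $\pi$, and let $\lambda_i=L\tau_i$.

\noindent(i) If $L\ge C\kappa^2\ell^2/\epsilon^2$, then for every measurable $h$, with probability at least $1-\delta$, the thinned subset posterior is proper and
\[
\KS_h(\pi_N,\pi)\le\epsilon.
\]
(ii) If $L\ge C\kappa^2\ell^2D/(\epsilon^2\delta)$, then with probability at least $1-\delta$ it is proper and $\TV(\pi_N,\pi)\le\epsilon$.
\end{theorem}

Since $m\le LD$, part (i) holds with a subset of expected size
\begin{equation}\label{size}
m=O\Big(\frac{\kappa^2D}{\epsilon^2}\log^2\frac{\kappa D}{\epsilon\delta}\Big).
\end{equation}
The sample size $n$ does not appear, and no property of $h$ is used. To handle $R$ functionals with the same subset, replace $\delta$ by $\delta/R$.

The theorem translates directly into a statement about quantiles. Let $\Pi^{-1}$ and $\Pi_j^{-1}$ be the quantile functions of $h(\theta)$ under the full posterior and the $j$th subset posterior. An error of at most $\epsilon$ in $\KS_h$ gives
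\begin{equation}\label{quant}
\Pi^{-1}(u-\epsilon)\le\Pi_j^{-1}(u)\le\Pi^{-1}(u+\epsilon)\qquad(\epsilon<u<1-\epsilon).
\end{equation}
The average of the $K$ quantile functions therefore satisfies \eqref{quant} with probability at least $1-K\delta$. Their median satisfies it with probability at least $1-2\delta$ for every $K$, by Markov's inequality applied to the number of inaccurate subsets. Neither statement requires independent subsets.

The pilot draws do not require Markov chain Monte Carlo on the full data. Theorem~\ref{pilot} in the Appendix produces each of them, within total variation distance $\delta$, from $O\{\kappa\log(\kappa d/\delta)\}$ full gradients and as many draws from subset posteriors of size nearly linear in $D$. Using such draws adds at most $2\delta$ to the failure probability.

The idea behind Theorem~\ref{main} is that $\pi_N$ is, up to a negligible error, the conditional distribution of $\theta^\circ$ given the subset. It is therefore unbiased for $\pi$. The subset carries Fisher information of order $1/L$ about $\theta^\circ$ in each direction, ignoring $\kappa$ and logarithms. The error for the joint posterior is governed by the trace of this information, which is of order $D/L$. The error for a prescribed event is governed only by its largest eigenvalue.

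The next theorem concerns powered likelihoods.

\begin{theorem}\label{power}
(i) Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Let $c$ be a draw from $\pi$, independent of $N$, and let $\min(1,L\tau_i)\le\lambda_i\le1$ for all $i$, where
\[
L\ge C\kappa^2\Big(\frac{\ell^2}{\epsilon^2}+\frac{\ell^{3/2}D^{1/2}}{\epsilon}\Big).
\]
Then for every measurable $h$, with probability at least $1-\delta$, the powered subset posterior is proper and $\KS_h(\pi_N^{\rm pow},\pi)\le\epsilon$.

\noindent(ii) For all large $d$ there is a model that satisfies Assumptions~\ref{a1} and~\ref{a2} with $\kappa=2$, has equal leverages, and has the following property. Let $\mathcal Q_d$ consist of all densities
\[
q(\theta)\propto\exp\Big\{-V_0(\theta)-\beta^\T\theta-\sum_iw_if_i(\theta)\Big\}
\]
in which $\beta$ is a linear combination of gradients of the $f_i$, at most $d^{3/2}/\log^6d$ of the weights $w_i\ge0$ are nonzero, and
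\begin{equation}\label{stable}
\tfrac12\sum_iA_i\preceq\sum_iw_iA_i\preceq2\sum_iA_i.
\end{equation}
Then, as $d\to\infty$, the first coordinate of $\theta$ satisfies
\[
\pi(\theta_1\le1)\to1,\qquad\sup_{q\in\mathcal Q_d}q(\theta_1\le1)\to0.
\]
\end{theorem}

Part (i) applies when each observation is assigned independently and uniformly to one of $K$ subsets. If $\max_i\tau_i=O(D/n)$, it shows that a subset size $n/K$ of order $D^{3/2}$, up to logarithms, is enough for fixed $\kappa$, $\epsilon$ and $\delta$. With the median as the combining rule, this is a guarantee for general functionals at a fixed subset size and an unlimited number of subsets.

In part (ii), the subset and its weights may be optimized with full knowledge of the posterior and of the functional. Condition \eqref{stable} asks only that the weights preserve the total curvature bound within a factor of two. All members of $\mathcal Q_d$ err in the same direction. Hence averaging their quantiles, taking medians, or pooling their draws gives an interval whose true posterior probability tends to zero, whatever the number of subsets. The source of the error is that an unbiased log-likelihood does not give an unbiased posterior. For normal posteriors and random weights this is the inversion bias of sketching \citep{Der21}. Part (ii) shows that, in general, no choice of weights satisfying \eqref{stable} removes it.

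Finally, neither exponent in Theorem~\ref{main} can be improved by another modification of the likelihood. In the next theorem, the factor for each retained observation is an arbitrary function of the coordinates on which that observation depends.

\begin{theorem}\label{lower}
Let $V_0(\theta)=\|\theta\|^2/2$. Both models below satisfy Assumptions~\ref{a1} and~\ref{a2} with $H=I$ and $\kappa=1$. All functions $g$ are measurable and nonnegative, and otherwise arbitrary.

\noindent(i) Let $f_i(\theta)=\theta_i^2/2$ for $1\le i\le d$. Let $q\propto\exp(-V_0-\beta^\T\theta)\prod_{i\in S}g_i(\theta_i)$ be a random density with $E|S|\le d/2$. Then there is a coordinate $h(\theta)=\theta_i$ such that $\KS_h(q,\pi)\ge0.07$ with probability at least $1/2$.

\noindent(ii) Let $d\ge2$ and $f_{ij}(\theta)=(\theta_i-\theta_j)^2/(2d)$ for $1\le i<j\le d$. There is an absolute constant $c_0>0$ such that $\TV(q,\pi)\ge c_0$ for every density
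\[
q(\theta)\propto\prod_{i=1}^dg_i(\theta_i)\prod_{(i,j)\in S}g_{ij}(\theta_i,\theta_j),\qquad|S|\le d(d-1)/4.
\]
\end{theorem}

Splitting each term of $F$ into equal parts gives the same lower bounds with $n$ arbitrarily large.

\section{Examples}
\subsection{Generalized linear models}

Let $f_i(\theta)=\varrho_i(x_i^\T\theta)$ with $0\le\varrho_i''\le a_i$, and suppose that $V_0-\theta^\T\Omega\theta/2$ is convex for some $\Omega\succeq0$. Take $A_i=a_ix_ix_i^\T$ and $H=\Omega+\sum_iA_i$, assumed invertible. The $\tau_i$ are then the usual ridge leverages. Assumption~\ref{a2} holds if $\Omega+\nabla^2F\succeq H/\kappa$ on the support of the prior. For logistic regression, $a_i=1/4$. For normal linear regression with known variance, $\kappa=1$ for every design and every log-concave prior. This includes the Bayesian lasso and priors with order or positivity constraints.

Such priors can defeat uncorrected quantile averaging even when $d=1$. Suppose $y_i\sim\mathcal N(\theta,1)$, the prior is flat on $[0,\infty)$, and the true value is zero. The $j$th subset posterior of \citep{LSD17} is $\mathcal N(\bar y_j,1/n)$ truncated to $[0,\infty)$. Each fixed quantile is at least $\max(\bar y_j,0)-O(n^{-1/2})$. As $K$ grows, the averaged quantiles thus stay at a distance of order $m^{-1/2}$ from zero, while the full posterior quantiles are $O_p(n^{-1/2})$. Theorems~\ref{main} and~\ref{power}(i) cover this boundary problem.

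\subsection{Gaussian process regression}

Let $\theta$ contain the values of the regression function at the $n$ design points and at any finite set of further points. Suppose its prior covariance $\Sigma$ is nonsingular and the error variance is $\sigma^2$. The preceding example, with $\Omega=\Sigma^{-1}$, gives
\[
\kappa=1,\qquad\sum_i\tau_i=\tr\{\Sigma_n(\Sigma_n+\sigma^2I)^{-1}\},
\]
where $\Sigma_n$ is the covariance at the design points. Although $d\ge n$, the subset size \eqref{size} is nearly linear in the effective degrees of freedom. The functional may be the maximum of the function over these points, its location, or the size of an exceedance set. The conclusion is unchanged if the prior is restricted to monotone or convex functions.

\section{Conclusion}

For well-conditioned log-concave posteriors, credible intervals need about $d$ observations per subset, while the joint posterior needs about $d^2$. Powering the subset likelihood achieves the intermediate exponent $3/2$. Changing the likelihood factor and the sampling rule achieves the optimal exponent.

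Our procedures use a pilot stage and a full-data gradient, so they need more communication than the one-round algorithm of \citep{LSD17}. The lower bounds concern the worst case and the exponent of $d$. We have not determined the best dependence on $\kappa$, $\epsilon$ or the logarithms, nor studied numerical performance. Mixture models and other posteriors that are not log-concave remain open.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\noindent{\bf\LARGE Appendix}
\vspace{.4cm}

Section A proves the upper bounds, Section B proves the lower bounds, and Section C constructs the pilot draws. After a linear change of variables we take $H=I$, so that $\tau_i=\tr A_i$ and $\sum_iA_i\preceq I$.

We use the following standard facts \citep{BGL14}. If the law of $Y$ has logarithmic Sobolev constant $\kappa$, then its covariance is at most $\kappa I$, and
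\begin{equation}\label{herbst}
E\exp\{f(Y)-Ef(Y)\}\le\exp(\kappa s^2/2)\quad\text{for every $s$-Lipschitz $f$}.
\end{equation}
The difference of two independent copies of $Y$ has constant $2\kappa$. So does any law obtained by reweighting that of $Y$ with a function taking values in $[1,2]$. A $\sigma$-strongly log-concave law $\mu$ has constant $1/\sigma$, has second moment at most $d/\sigma$ about its mode, and satisfies Talagrand's inequality $W_2^2(\nu,\mu)\le2\KL(\nu\,\|\,\mu)/\sigma$.

\section{Proofs of the Upper Bounds}
\subsection{Technical Lemmas}

For $a\ge1$ define
\[
G_a(x)=\Big[\sum_i\big\{\|x\|_{A_i}-2(a\tau_i)^{1/2}\big\}_+^2\Big]^{1/2}.
\]
This function is even and convex. It is 1-Lipschitz because $\sum_iA_i\preceq I$.

\begin{lemma}\label{tail}
If $X$ has mean zero and logarithmic Sobolev constant 1, then
\[
P\{\|X\|_{A_i}>2(a\tau_i)^{1/2}\}\le e^{-a/2},\qquad EG_a(X)^2\le2De^{-a/2}.
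\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{tail}:}
The function $\|x\|_{A_i}$ is $\tau_i^{1/2}$-Lipschitz and has mean at most $\tau_i^{1/2}$. By \eqref{herbst}, for $s\ge0$,
\[
P\{\|X\|_{A_i}>(2a^{1/2}+s)\tau_i^{1/2}\}\le e^{-(a^{1/2}+s)^2/2}\le e^{-a/2}e^{-s^2/2}.
\]
Setting $s=0$ gives the first claim. For the second, multiply by $2s\tau_i$, integrate over $s$, and sum over $i$.\hfill$\blacksquare$

\medskip
The next lemma shows that a log-concave measure which agrees with a probability distribution near the bulk of that distribution has little mass elsewhere. Its proof adapts Borell's argument \citep{Bor74}. For a set $B$ symmetric about $c$, write $tB$ for its dilation about $c$.

\begin{lemma}\label{local}
Let $\mu$ be a measure with a log-concave density, not assumed finite, and let $\nu$ be a probability measure. Let $B$ be a closed convex set, symmetric about an interior point $c$, and let $\epsilon\le1/10$. Suppose $\nu(B)\ge1-\epsilon$, and $\ud\mu=e^{\Delta}\ud\nu$ on $3B$ with $0\le\Delta\le\epsilon$. Then $\mu$ is finite and $\TV\{\mu/\mu(\R^d),\nu\}\le6\epsilon$.
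\end{lemma}

\noindent{\bf Proof of Lemma \ref{local}:}
By the Pr\'ekopa--Leindler inequality, $t\mapsto\mu(tB)$ is log-concave. It is positive at 1 and finite at 3, so it is finite and continuous on $(1,\infty)$. For $t\ge3$ put $y(t)=\mu(tB\setminus B)/\mu(B)$. The hypotheses give $y(3)\le e^\epsilon\epsilon/(1-\epsilon)\le2\epsilon<1/4$. By symmetry and convexity,
\[
\tfrac12(tB\setminus3B)+\tfrac12B\subset tB\setminus B,
\]
where the left side is the set of midpoints. A second use of the Pr\'ekopa--Leindler inequality gives $y(t)^2\ge y(t)-y(3)$, that is, $y(t)\{1-y(t)\}\le y(3)$. By continuity $y(t)$ never reaches $1/2$, and hence $y(t)\le2y(3)\le4\epsilon$. Letting $t\to\infty$ yields $\mu(B^c)\le4\epsilon\mu(B)$.

Conditioning on $B$ therefore moves the normalized $\mu$ by at most $4\epsilon$ in total variation, and moves $\nu$ by at most $\epsilon$. The two conditional distributions are at distance at most $1-e^{-\epsilon}\le\epsilon$.\hfill$\blacksquare$

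\medskip
In the rest of Section A we assume $\epsilon\le1/10$, and prove error bounds $O(\epsilon)$ with failure probability $O(\delta)$. This suffices, because dividing $\epsilon$ and $\delta$ by constants only changes $C$. Set
\[
\omega=e^{-\ell}=\frac{\epsilon\delta}{\kappa(m+D)}\le\frac14,\qquad a=20\ell,\qquad b=72\kappa a,
\]
and define the truncated residuals and the excess by
\[
\bar r_i=\min(r_i,b\tau_i),\qquad\Delta=\sum_i(r_i-\bar r_i).
\]
We will always have $\lambda_i\ge L\tau_i$ and $L\ge2b$, so that $\bar r_i/\lambda_i\le b/L\le1/2$.

For all $s$ and $v$, we have $0\le r_i(\theta-sv)\le r_i(\theta)-sv^\T\nabla r_i(\theta)+s^2\|v\|_{A_i}^2/2$. Therefore
\begin{equation}\label{grad}
(v^\T\nabla r_i)^2\le2r_i\|v\|_{A_i}^2,\qquad(v^\T\nabla\bar r_i)^2\le2b\tau_i\|v\|_{A_i}^2.
\end{equation}
Bounds on gradients of Lipschitz functions are understood to hold almost everywhere.

The third lemma bounds how quickly the probability of any event concerning the subset can change with $\theta$. A similar bound on a conditional mean of the score is used in \citep{BHO20} for communication lower bounds.

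\begin{lemma}\label{score}
Under $P_\theta$, let $N_1,\ldots,N_n$ be independent Poisson or Bernoulli variables with means $p_i(\theta)\le\lambda_i$. Suppose their natural parameters $\eta_i(\theta)$ are Lipschitz and satisfy $|v^\T\nabla\eta_i|\le2|v^\T\nabla\bar r_i|/\lambda_i$ for all $v$. For an event $\mathcal E$ of positive probability, put $\psi(\theta)=P_\theta(\mathcal E)$ and $R=\log(1/\psi)$. Then
\[
\|\nabla\log\psi\|^2\le\frac{32b}{L}\Big(R+\frac{R^2}{L}\Big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{score}:}
We may assume $R>0$. For a unit vector $v$, let $z_i=v^\T\nabla\eta_i$ and $Y=\sum_iz_i(N_i-p_i)$. Then $v^\T\nabla\log\psi=E_\theta(Y\mid\mathcal E)$. From \eqref{grad} and $\|v\|_{A_i}^2\le\tau_i$,
\[
\sum_ip_iz_i^2\le\frac{8b}L\sum_i\|v\|_{A_i}^2\le\frac{8b}L,\qquad\max_i|z_i|\le\frac{(8b)^{1/2}}L.
\]
For both families, $\log Ee^{x(N_i-p_i)}\le p_i(e^x-1-x)\le p_ix^2$ when $|x|\le1$. Thus, for $0<s\le L/(8b)^{1/2}$, Jensen's inequality gives
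\[
sE_\theta(Y\mid\mathcal E)\le\log\{E_\theta(e^{sY})/\psi\}\le R+8bs^2/L.
\]
Take $s=\{L\min(R,L)/(8b)\}^{1/2}$ and maximize over $v$.\hfill$\blacksquare$

\medskip
We now define the bulk. Let $X=(\theta-c)/(2\kappa)^{1/2}$, and consider the sets of $\theta$ given by
\[
U_0=\{G_a(X)^2>\epsilon/(18\kappa)\},\qquad U_i=\{\|X\|_{A_i}>2(a\tau_i)^{1/2}\},\qquad B=\Big(U_0\cup\bigcup_{i:N_i>0}U_i\Big)^c.
\]
The set $B$ is closed, convex and symmetric about its interior point $c$. If $\theta$ and $c$ are independent draws from $\pi$, then Lemma~\ref{tail} applies to $X$. With Markov's inequality for $U_0$, it gives
\begin{equation}\label{small}
E_c\,\pi(U_i)\le36\omega^9\qquad(i=0,1,\ldots,n).
\end{equation}

\begin{lemma}\label{reduce}
Let $\mu_N$ be the unnormalized density in \eqref{pow} or \eqref{thin}. Let $\nu_N$ be the probability density obtained from $\mu_N$ by replacing each $r_i$ with $\bar r_i$, multiplying by $e^{-\Delta}$, and normalizing. Suppose that
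\begin{equation}\label{bulk}
E\,\nu_N(B^c)\le\epsilon\delta.
\end{equation}
Then, with probability at least $1-\delta$, the subset posterior is proper and within $6\epsilon$ of $\nu_N$ in total variation. Suppose also that, for every measurable set $U$,
\begin{equation}\label{event}
P\{|\nu_N(U)-\pi(U)|>\epsilon\}\le2\omega^2.
\end{equation}
Then, for every $h$, its error in $\KS_h$ is at most $8\epsilon$ with probability at least $1-2\delta$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{reduce}:}
The density $\nu_N$ is well defined because it is a bounded reweighting of $\pi$. The density $\mu_N$ is log-concave, since $r_i$ is convex and both $\phi(t)$ and $e^{-t}$ are decreasing and log-concave.

Let $\theta\in3B$ and $y_i=\{\|X/3\|_{A_i}-2(a\tau_i)^{1/2}\}_+$. Then
\[
r_i(\theta)\le\kappa\|X\|_{A_i}^2\le\kappa(72a\tau_i+18y_i^2)=b\tau_i+18\kappa y_i^2.
\]
Here $\sum_iy_i^2\le\epsilon/(18\kappa)$, and $y_i=0$ whenever $N_i>0$. Hence, on $3B$, we have $0\le\Delta\le\epsilon$ and $\mu_N\propto e^\Delta\nu_N$. By \eqref{bulk}, $\nu_N(B)\ge1-\epsilon$ with probability at least $1-\delta$. Lemma~\ref{local} proves the first claim.

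For integers $k\ge1$ with $k\epsilon<1$, let $x_k$ be the $k\epsilon$ quantile of $h$ under $\pi$. Apply \eqref{event} to the sets $\{h\le x_k\}$ and $\{h<x_k\}$, of which there are at most $2/\epsilon$. Except with probability $4\omega^2/\epsilon\le\delta$, all their errors are at most $\epsilon$. Monotonicity then gives $\KS_h(\nu_N,\pi)\le2\epsilon$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}

\noindent Step 1: Truncate the sampling rates.
The Poisson mean in \eqref{thin} differs from $\lambda_i-\bar r_i(\theta^\circ)$ by at most $r_i(\theta^\circ)-\bar r_i(\theta^\circ)$. Counts with these two sets of means can be coupled to agree except with probability $E\Delta(\theta^\circ)$. From $r_i\le\kappa\|X\|_{A_i}^2$ we obtain $\Delta\le2\kappa G_a(X)^2$. By Lemma~\ref{tail}, $E\Delta(\theta^\circ)\le4\kappa D\omega^{10}\le\delta$. We may therefore assume that
\[
N_i\mid c,\theta^\circ\sim\text{Poisson}\{\lambda_i-\bar r_i(\theta^\circ)\}.
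\]
By Bayes' rule, the density of $\theta^\circ$ given $(c,N)$ is then proportional to
\[
\pi(\theta)\prod_ie^{\bar r_i}(1-\bar r_i/\lambda_i)^{N_i}\propto\exp\{-V_0-\nabla F(c)^\T\theta-\Delta\}\prod_i\phi(\bar r_i/\lambda_i)^{N_i}.
\]
This is exactly the density $\nu_N$ of Lemma~\ref{reduce}.

\medskip\noindent Step 2: Verify \eqref{bulk}.
Since $P(N_i>0\mid c,\theta^\circ)\le\lambda_i$, the bound \eqref{small} gives
\[
E\,\nu_N(B^c)=P(\theta^\circ\notin B)\le36(1+m)\omega^9\le\epsilon\delta.
\]

\noindent Step 3: Verify \eqref{event}.
Fix $c$ and $U$, and let $\mathcal E=\{N:\nu_N(U)>\pi(U)+\epsilon\}$. Put $\psi(\theta)=P(\mathcal E\mid\theta^\circ=\theta)$ and $p=\int\psi\,\ud\pi$, and suppose that $p\ge\omega^2$. The law of $\theta^\circ$ given $\mathcal E$ is $\psi\pi/p$. It is a mixture of the $\nu_N$ with $N\in\mathcal E$, so it gives $U$ probability greater than $\pi(U)+\epsilon$.

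Lemma~\ref{score} applies with $\eta_i=\log(\lambda_i-\bar r_i)$. Together with Pinsker's inequality and Assumption~\ref{a2}, it gives
\begin{align*}
2\epsilon^2\le\KL(\psi\pi/p\,\|\,\pi)
&\le\frac{16\kappa b}{Lp}\int\psi\Big(\log\frac1\psi+\frac1L\log^2\frac e\psi\Big)\ud\pi\\
&\le\frac{16\kappa b}{L}\Big(\log\frac1p+\frac1L\log^2\frac ep\Big)\le\frac{48\kappa b\ell}{L}.
\end{align*}
The second line uses the concavity of $x\log(1/x)$ and $x\log^2(e/x)$ on $[0,1]$, and then $p\ge e^{-2\ell}$ and $L\ge9\ell$. Since $b=1440\kappa\ell$, this contradicts the hypothesis on $L$ when $C$ is large. Thus $p<\omega^2$. The same argument for $U^c$, followed by averaging over $c$, proves \eqref{event}. Part (i) now follows from Lemma~\ref{reduce}.

\medskip\noindent Step 4: Prove part (ii).
Given $c$, the quantity $E\KL(\nu_N\,\|\,\pi)$ is the mutual information between $\theta^\circ$ and $N$. It is therefore at most
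\[
\sum_iE\KL\{\text{Poisson}(\lambda_i-\bar r_i)\,\|\,\text{Poisson}(\lambda_i)\}\le\sum_i\frac{E\bar r_i^2}{\lambda_i}\le\frac{b^2D}L\le\epsilon^2\delta.
\]
By the inequalities of Markov and Pinsker, $\TV(\nu_N,\pi)\le\epsilon$ with probability at least $1-\delta$. The first claim of Lemma~\ref{reduce} completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{power}(i)}

An observation with $\lambda_i=1$ enters \eqref{pow} with its exact likelihood and can be absorbed into $V_0$. We may thus assume $L\tau_i\le\lambda_i<1$ for all $i$. Let $Q$ be the law of $N$, and put $t_i=\bar r_i/\lambda_i\in[0,b/L]$. The density in Lemma~\ref{reduce} is now
\[
\nu_N\propto\pi\exp\Big\{\sum_i(\bar r_i-N_it_i)\Big\}.
\]

\noindent Step 1: Show that every sufficiently large family of subsets has a mixture close to $\pi$.
Fix $c$ and an event $\mathcal E$ with $Q(\mathcal E)\ge\omega^2$. Define
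\[
W(\theta)=E_Q\Big[1_{\mathcal E}\exp\Big\{\sum_i(\bar r_i-N_it_i)\Big\}\Big],\qquad\nu^{\mathcal E}\propto W\pi.
\]
Then $\nu^{\mathcal E}$ is a mixture of the $\nu_N$ with $N\in\mathcal E$. Let $P_\theta(N)\propto Q(N)\exp(-\sum_iN_it_i)$. Under $P_\theta$ the counts are independent Bernoulli variables with means $p_i\in[\lambda_ie^{-t_i},\lambda_i]$. We have $W=e^M\psi$, where
\[
M=\sum_i\bar r_i+\log E_Q\exp\Big(-\sum_iN_it_i\Big),\qquad\psi(\theta)=P_\theta(\mathcal E).
\]
Now $\nabla M=\sum_i(1-p_i/\lambda_i)\nabla\bar r_i$ and $0\le1-p_i/\lambda_i\le b/L$. By \eqref{grad} and the Cauchy--Schwarz inequality,
\begin{equation}\label{drift}
\|\nabla M\|^2\le2b^3D/L^2.
\end{equation}
Again by the Cauchy--Schwarz inequality,
\[
Q(\mathcal E)^2\le\psi\,E_Q\Big(\frac{\ud Q}{\ud P_\theta}\Big)\le\psi\exp\Big\{\sum_i\lambda_i(e^{t_i}+e^{-t_i}-2)\Big\}\le\psi\exp(2b^2D/L).
\]
Hence $R=\log(1/\psi)\le4\ell+2b^2D/L$ for every $\theta$.

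The hypothesis on $L$ makes both $\kappa b\ell/L$ and $\kappa b^3D/L^2$ arbitrarily small multiples of $\epsilon^2$, by the choice of $C$. In particular $R\le L$. Lemma~\ref{score} and \eqref{drift} then give $\kappa\|\nabla\log W\|^2\le\epsilon^2$.

Assumption~\ref{a2} and Pinsker's inequality now yield $\TV(\nu^{\mathcal E},\pi)\le\epsilon/2$. Also, \eqref{herbst} and Jensen's inequality yield $\int W^2\ud\pi\le e^{2\epsilon^2}(\int W\ud\pi)^2$. It follows that $\nu^{\mathcal E}(U)\le\{2\pi(U)\}^{1/2}$ for every $U$.

\medskip\noindent Step 2: Verify \eqref{event}.
If the event $\{\nu_N(U)>\pi(U)+\epsilon\}$ had probability at least $\omega^2$, its mixture would violate the total variation bound in Step 1. The same applies to $U^c$, which proves \eqref{event}. In the same way, the last bound in Step 1 gives $Q[\nu_N(U)>\{2\pi(U)\}^{1/2}]<\omega^2$. Thus, for every set $U$, which may depend on $c$,
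\begin{equation}\label{rare}
E_Q\,\nu_N(U)\le\{2\pi(U)\}^{1/2}+\omega^2.
\end{equation}

\noindent Step 3: Verify \eqref{bulk}.
Setting one count $N_i$ equal to 1 multiplies the density $\nu_N$ by at most $e^{1/2}<2$. By independence of the counts, $E_Q\{N_i\nu_N(U_i)\}\le2\lambda_iE_Q\nu_N(U_i)$. Apply \eqref{rare} to each $U_i$, and average over $c$ using \eqref{small} and Jensen's inequality. This gives
\[
E\,\nu_N(B^c)\le(1+2m)\{(72\omega^9)^{1/2}+\omega^2\}\le4(m+D)\omega^2\le\epsilon\delta.
\]
Lemma~\ref{reduce} completes the proof.\hfill$\blacksquare$

\section{Proofs of the Lower Bounds}
\subsection{Proof of Theorem \ref{power}(ii)}

The symbols $c_1,c_2,c_3$ denote positive absolute constants. All estimates are uniform over $\mathcal Q_d$.

\medskip\noindent Step 1: Construct the model.
Let
\[
k=\lceil\log_2d\rceil,\quad J=\Big\lfloor\frac{d-1}{k+1}\Big\rfloor,\quad\rho=(8\log d)^{1/2},\quad\gamma=\frac1{\rho^2(k+1)},\quad\mathcal Z=\{0,1\}^k\setminus\{0\}.
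\]
From the coordinates other than $\theta_1$, form $J$ disjoint blocks $(t_j,v_j)\in\R\times\R^k$. Let $P_j$ be the projection onto block $j$. For $1\le j\le J$ and $z\in\mathcal Z$, define
\[
f_{jz}(\theta)=\frac1{2|\mathcal Z|}\Big\{\frac{t_j^2+\|v_j\|^2}2+\gamma\cos(\rho t_j)\cos(\rho z^\T v_j)\Big\}.
\]
The product of cosines is the average of $\cos\{\rho(t_j\pm z^\T v_j)\}$, so its Hessian has norm at most $1/\gamma$. Hence \eqref{curv} holds with $A_{jz}=P_j/|\mathcal Z|$ and $H=I$, and all leverages are equal.

With $\Lambda=(\log d)^{1/8}$, define the prior by
\[
Y(\theta)=J^{-1/2}(\log d)^{-1/4}\sum_{j=1}^J\cos(2\rho t_j),\qquad V_0(\theta)=\frac{\|\theta\|^2}2+\Lambda|\theta_1-Y(\theta)|.
\]
Since $\Lambda\|\nabla^2Y\|\to0$ uniformly, $V_0$ is the maximum of two $1/2$-strongly convex functions for large $d$. Both assumptions therefore hold with $\kappa=2$.

\medskip\noindent Step 2: Compute the bias in one block.
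Take weights satisfying \eqref{stable}, and put $u_{jz}=w_{jz}/|\mathcal Z|$. Then $\sum_zu_{jz}\in[1/2,2]$ for each $j$. Let $q_0$ be the density $q$ with the term $\Lambda|\theta_1-Y|$ removed. Under $q_0$ the blocks are independent. No $f_{jz}$ involves $\theta_1$, so $\beta_1=0$ and $\theta_1$ is an independent standard normal variable.

The law of block $j$ under $q_0$ is a spherical normal distribution, with arbitrary mean and precision at most 2, reweighted by
\[
\exp\{-\cos(\rho t)Z(v)\},\qquad Z(v)=\frac\gamma2\sum_zu_{jz}\cos(\rho z^\T v),\qquad|Z|\le1.
\]
Let $E'$ denote expectation under this normal distribution. For an integer vector $x$, its characteristic function at $\rho x$ has modulus at most $e^{-\rho^2\|x\|^2/4}=d^{-2\|x\|^2}$. By its Fourier series, the angle $\rho t$ is therefore within $O(d^{-2})$ of uniform in total variation. It is also independent of $v$. Expanding the square gives
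\[
E'Z^2=\frac{\gamma^2}8\sum_zu_{jz}^2+O(d^{-2}).
\]
Integrating over the angle, we obtain
\[
E_{q_0}\cos(2\rho t_j)=\frac{E'I_2(Z)+O(d^{-2})}{E'I_0(Z)+O(d^{-2})},
\]
where $I_0$ and $I_2$ are modified Bessel functions. For $|x|\le1$, their power series give $1\le I_0(x)\le2$ and $x^2/8\le I_2(x)\le x^2/4$. Consequently,
\begin{equation}\label{block}
c_1\gamma^2\sum_zu_{jz}^2-O(d^{-2})\le E_{q_0}\cos(2\rho t_j)\le\gamma^2\sum_zu_{jz}^2+O(d^{-2}).
\end{equation}

\noindent Step 3: Add the biases.
Let $\mu=E_{q_0}Y$. The full posterior corresponds to $w\equiv1$ and $\beta=0$. In that case $\sum_zu_{jz}^2=1/|\mathcal Z|\le1/(d-1)$, so \eqref{block} gives $\mu=O(J^{-1/2})$.

Now let $q\in\mathcal Q_d$ have $s_j$ nonzero weights in block $j$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{j,z}u_{jz}^2\ge\sum_j\frac1{4s_j}\ge\frac{J^2}{4\sum_js_j}\ge\frac{J^2\log^6d}{4d^{3/2}}.
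\]
Since $\gamma$ has order $\log^{-2}d$ and $J$ has order $d/\log d$, we obtain from \eqref{block} that
\[
\mu\ge c_2\gamma^2(J/d)^{3/2}(\log d)^{23/4}-o(1)\ge c_3(\log d)^{1/4}.
\]

\noindent Step 4: Find the marginal of $\theta_1$.
By Hoeffding's lemma, $\Lambda(Y-\mu)$ is sub-Gaussian under $q_0$ with variance proxy $\Lambda^2(\log d)^{-1/2}\to0$. The density of $\theta_1$ under $q$ is thus proportional to
\[
e^{-x^2/2}E_{q_0}e^{-\Lambda|x-Y|}=\exp\{-x^2/2-\Lambda|x-\mu|+o(1)\},
\]
uniformly in $x$. For the full posterior, $\mu\to0$ and $\Lambda\to\infty$, so $\pi(\theta_1\le1)\to1$. For $q\in\mathcal Q_d$, we have $\mu-\Lambda\to\infty$, and on $(-\infty,\mu]$ the density is proportional to $\exp\{-(x-\Lambda)^2/2+o(1)\}$. With $\Phi$ the standard normal distribution function,
\[
q(\theta_1\le1)\le\{1+o(1)\}\Phi(1-\Lambda)/\Phi(\mu-\Lambda)\to0.\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem \ref{lower}}

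In the two models, $\nabla^2F$ equals $I$ and $I-11^\T/d$, respectively. The assumptions thus hold as stated, with each $A$ equal to the corresponding Hessian.

\medskip\noindent{\bf Proof of Theorem \ref{lower}(i):}
Some index $i$ is absent from $S$ with probability at least $1/2$. When it is absent, $\theta_i$ is normal with variance 1 under $q$, so $q(|\theta_i|\le1)<0.69$. Under $\pi$ it is $\mathcal N(0,1/2)$, so $\pi(|\theta_i|\le1)>0.84$. The distribution functions therefore differ by more than $0.07$ at $1$ or at $-1$.\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{lower}(ii):}
Let $\nu=\mathcal N(0,I/2)$. Then
\[
\frac{\ud\pi}{\ud\nu}=2^{-1/2}\exp\Big\{\frac1{2d}\Big(\sum_i\theta_i\Big)^2\Big\}\ge2^{-1/2}.
\]
Under $\nu$, the signs $\sigma_i$ of the coordinates are independent and uniform given the absolute values. Fix the absolute values, and put $Z=d^{-2}\sum_{(i,j)\notin S}\theta_i^2\theta_j^2$.

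If some factor of $q$ vanishes for some choice of signs, then $q=0$ for at least a quarter of all choices. Otherwise $R=\log(q/\pi)$ is a multilinear polynomial of degree at most 2 in the signs. For $(i,j)\notin S$, its coefficient of $\sigma_i\sigma_j$ is $-|\theta_i\theta_j|/d$, so $E_\sigma R^2\ge Z$. Bonami's inequality states that such a polynomial satisfies $E_\sigma R^4\le81(E_\sigma R^2)^2$ \citep[Chapter 9]{OD14}. The Paley--Zygmund inequality then gives
\[
P_\sigma(R^2\ge Z/2)\ge1/324.
\]
This bound also holds in the first case, with $R=-\infty$ where $q=0$.

Next, $E_\nu Z\ge(d-1)/(16d)\ge1/32$. By Minkowski's inequality, $E_\nu Z^2\le9(E_\nu Z)^2$. Hence $\nu(Z\ge1/64)\ge1/36$, and
\[
\pi\{|\log(q/\pi)|\ge1/12\}\ge2^{-1/2}/(36\times324).
\]
Since $\TV(q,\pi)=\frac12E_\pi|q/\pi-1|$, the result follows.\hfill$\blacksquare$

\section{Pilot Draws from Subset Posteriors}

The pilot draws can be obtained by combining \eqref{thin} with the proximal sampler \citep{LST21,CCSW22}. Let $\lambda_i=L\tau_i$, and recall that $H=I$. From the current state $\theta$, perform three steps:
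\begin{enumerate}
\item[(a)] set $c=\theta+\xi/4$ with $\xi\sim\mathcal N(0,I)$, and compute $\nabla F(c)$;
\item[(b)] draw $N$ as in \eqref{thin}, with center $c$ and $\theta^\circ=\theta$;
\item[(c)] draw the new state from the density proportional to the right side of \eqref{thin} times $e^{-8\|\theta-c\|^2}$.
\end{enumerate}
The initial state is drawn by step (c), with $N=0$ and $c$ a posterior mode.

\begin{theorem}\label{pilot}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. If $T\ge C\kappa\log(\kappa d/\delta)$ and $L\ge C\log(DT/\delta)$, then the law of the state after $T$ iterations is within $\delta$ of $\pi$ in total variation. Each iteration uses one full gradient and a subset of expected size at most $LD$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{pilot}:}

\noindent Step 1: Compare the algorithm with a Gibbs sampler.
With residuals centered at $c$, let $\tilde r_i=\lambda_i\{1-\phi(r_i/\lambda_i)\}$ and $\tilde\Delta=\sum_i(r_i-\tilde r_i)$. Define a joint law $\Gamma$ by
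\[
\Gamma(\theta,c)\propto\pi(\theta)\exp\{-8\|\theta-c\|^2+\tilde\Delta(\theta,c)\},
\]
with $N$ drawn given $(\theta,c)$ as in (b). Bayes' rule shows that $\Gamma(\theta\mid c,N)$ is exactly the density in (c).

We have $0\le r_i-\tilde r_i\le r_i1(r_i>\lambda_i/2)$. If $c=\theta+\xi/4$, then $r_i\le\|\xi\|_{A_i}^2/32$. A nonzero term therefore requires $\|\xi\|_{A_i}>4(L\tau_i)^{1/2}$, and it follows that $\tilde\Delta\le G_L(\xi)^2/8$. By Lemma~\ref{tail}, the 1-Lipschitz function $G_L$ has mean at most 1, so $E(G_L^2e^{G_L^2/4})=O(1)$ by \eqref{herbst}. Using $e^x-1\le xe^x$ and the Cauchy--Schwarz inequality, we obtain for every $\theta$ that
\[
1\le E_\xi e^{\tilde\Delta}\le1+\zeta,\qquad\zeta=O(D^{1/2}e^{-L/4}).
\]
By the choice of $L$, we have $\zeta\le\delta/\{2(T+1)\}$.

Thus the $\theta$-marginal $\tilde\pi$ of $\Gamma$ is within $\zeta$ of $\pi$ in total variation, and has logarithmic Sobolev constant $2\kappa$. Also, $\Gamma(c\mid\theta)$ is at least $(1+\zeta)^{-1}$ times the normal density in (a). The algorithm can therefore be coupled with the Gibbs sampler for $\Gamma$, with blocks $\theta$ and $(c,N)$, so that they agree for $T$ iterations except with probability $T\zeta$.

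\medskip\noindent Step 2: Bound the divergence between the laws of the counts.
Fix $c$ and $s'\ge0$, and consider
\[
\chi(s)=\phi(s'^2)\log\frac{\phi(s'^2)}{\phi(s^2)}-\phi(s'^2)+\phi(s^2).
\]
This function vanishes with its derivative at $s'$. Direct differentiation gives $\chi''\le12-2$ when $s^2<1/2$, and $\chi''\le4+4e^{-1/2}$ when $s^2>1/2$. Hence $\chi(s)\le5(s-s')^2$.

Take $s^2=r_i(\theta)/\lambda_i$ and $s'^2=r_i(\theta')/\lambda_i$. The divergence between the two Poisson laws of $N_i$ is $\lambda_i\chi(s)$, and \eqref{grad} gives $(s-s')^2\le\|\theta-\theta'\|_{A_i}^2/(2\lambda_i)$. Summing over $i$,
\begin{equation}\label{poisson}
\KL\{\Gamma(N\mid\theta',c)\,\|\,\Gamma(N\mid\theta,c)\}\le\tfrac52\|\theta-\theta'\|^2.
\end{equation}

\noindent Step 3: Show that the Gibbs sampler contracts.
Let the current state have law $\nu$, and extend $\nu$ to a joint law by $\Gamma(c,N\mid\theta)$. Write $k_0=\KL(\nu\,\|\,\tilde\pi)$, and let $k_1$ be the divergence between the two marginal laws of $c$.

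If the second argument of a divergence has logarithmic Sobolev constant $\kappa'$, then convolving both arguments with $\mathcal N(0,sI)$ divides the divergence by at least $1+s/\kappa'$. This is the forward step in \citep{CCSW22}. The kernel $\Gamma(c\mid\theta)$ is an equal mixture of the normal kernel in (a) and some other kernel. By joint convexity and data processing,
\[
k_1\le\frac{k_0}{2\{1+1/(32\kappa)\}}+\frac{k_0}2,\qquad\text{so}\qquad k_0-k_1\ge\frac{k_0}{66\kappa}.
\]

Since $\phi'\le0$ and $0\le t\phi''(t)\le1$, the bound \eqref{grad} gives $\nabla^2\tilde r_i\succeq-2A_i$. Hence
\[
\Gamma(\theta\mid c)\propto\exp\Big\{-V_0-\nabla F(c)^\T\theta-\sum_i\tilde r_i-8\|\theta-c\|^2\Big\}
\]
is 14-strongly log-concave. We now pass from a transportation inequality to a contraction, as in \citep{Rag16}. Applying \eqref{poisson} under an optimal coupling, and then Talagrand's inequality,
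\begin{align*}
\KL\{\nu(N\mid c)\,\|\,\Gamma(N\mid c)\}&\le\tfrac52W_2^2\{\nu(\theta\mid c),\Gamma(\theta\mid c)\}\\
&\le\tfrac12\KL\{\nu(\theta\mid c)\,\|\,\Gamma(\theta\mid c)\}.
\end{align*}
By the chain rule, the last divergence has mean $k_0-k_1$. The divergence between the laws of $(c,N)$ is therefore at most
\[
k_1+(k_0-k_1)/2\le\{1-1/(132\kappa)\}k_0.
\]
By data processing, the same bound holds for the new state.

\medskip\noindent Step 4: Bound the initial divergence.
Let $\theta^*$ be the posterior mode used to start the chain. It also minimizes $V_0+\nabla F(\theta^*)^\T\theta$, so the initial law $\nu_0$ is 16-strongly log-concave with mode $\theta^*$. Moreover $\|\nabla\log(\nu_0/\pi)\|\le16\|\theta-\theta^*\|$. Assumption~\ref{a2} gives $\KL(\nu_0\,\|\,\pi)\le8\kappa d$, and hence $\KL(\nu_0\,\|\,\tilde\pi)\le9\kappa d$. By Step 3 and Pinsker's inequality, the Gibbs sampler is within $\delta/2$ of $\tilde\pi$ after $T$ iterations. The errors from Step 1 add at most $(T+1)\zeta\le\delta/2$.\hfill$\blacksquare$

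\end{document}
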